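# Policy Limits, Deductibles and the Worst-Case Measure in a Monotone Mean-Variance Catastrophe Insurance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the catastrophe insurance model of Li, Guo and Liang, each catastrophe claim is a fixed multiple of the jump that the catastrophe causes in the shot-noise intensity of ordinary claims. This paper asks what happens to the Monotone Mean-Variance (MMV) problem when a policy limit, a deductible or another contract feature breaks this proportionality. The MMV value then always exceeds the Mean-Variance (MV) value. The worst-case density can jump to zero, decay continuously to zero at the horizon, or stay strictly positive. We determine which occurs from the joint law of claim and impact. The classification is complete when positive claims are bounded away from zero and impacts have a moment of order above two. In the third case, which a policy limit produces, the optimal terminal surplus never leaves the domain of monotonicity. Nevertheless, no square-integrable strategy attains the value, and the variance tends to infinity along every maximizing sequence of such strategies.

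## 1 Introduction

A catastrophe affects an insurer twice. It produces an immediate claim, and it raises the frequency of ordinary claims for some time afterwards. Catastrophe reinsurance is written on the first effect, so it hedges the second only as far as the two move together. Real contracts loosen this link: a limit caps the payment for the largest events, a deductible removes it for the smallest, and a binary catastrophe bond pays the same amount for every event.

The second effect is commonly described by a Cox process with shot-noise intensity, following Dassios and Jang [8]. Related control problems are studied in [10] under the MV criterion and in [3] under exponential utility. Li, Guo and Liang [16] solve the investment and reinsurance problem explicitly under the MMV criterion.

In this paper, the intensity of ordinary claims and the aggregate catastrophe claims are
$$\lambda_t=\lambda_0e^{-\delta t}+\sum_{\tau_i\le t}V_ie^{-\delta(t-\tau_i)},\qquad C_2(t)=\sum_{\tau_i\le t}L_i .$$
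The model of [16] is the case $L_i=kV_i$ with $k>0$. We keep the rest of that model and let the claim $L$ and the impact $V$ have a general joint law.

The MMV criterion of Maccheroni et al. [19] is the smallest monotone majorant of the MV criterion. For continuous prices and no liability, the two give the same optimum [22, 4]. With jumps they can differ, as shown by Li, Liang and Pang [17, 18] and, for general independent returns, by Černý, Ruf and Schweizer [6]. In these solutions a jump carries wealth above a bliss level. The excess is a free cash flow in the sense of [7], and the worst-case density jumps to zero. Han and Li [13] treat background risk in one period. Li, Guo and Liang also allow densities that reach zero continuously, with an exploding Girsanov kernel, and they construct one [16, Example 2.1]. Their optimal density, however, is strictly positive.

This raises the following question. *How does the form of the catastrophe claim decide whether, and how, the worst-case density vanishes? Is a density of the kind in [16, Example 2.1] ever optimal?* Suppose that positive claims are bounded away from zero and that $V$ has a moment of order above two. The answer is then as follows.

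| Law of $(L,V)$ | Example | Worst-case density | Values |
|---|---|---|---|
| $L=kV$ | the model of [16] | positive on $[0,T]$ | MMV = MV |
| $V/L$ bounded, not constant | fixed cost per event | can jump to zero before $T$ | MMV > MV |
| $L>0$, $V/L$ unbounded | policy limit | positive on $[0,T]$ | MMV > MV |
| $P(L=0)>0$ | deductible | positive on $[0,T)$, can decay continuously to zero at $T$ | MMV > MV |

To our knowledge, the last two rows have no counterpart in the MMV literature. In the third row the insurer can be arbitrarily far above the bliss level before $T$, but always finishes below it, because excess surplus is spent on catastrophe cover. The gains behave like those of a suicide strategy [14] under a family of natural martingale measures, and yet they are the unique optimum.

Several tools are borrowed. General duality and existence results with a random endowment are in [20, 2], and our strategy classes are those of [4], which builds on [21]. Purpose-built examples in which a gains process loses its martingale property under a change of martingale measure appear in [21, 5]. Lemma 3.5 is a classical argument for minimal-distance martingale measures [12]. Lemma 3.4 uses the data processing inequality, in the spirit of the averaging of Girsanov parameters in [11].

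Section 2 formulates the model and its dual. Section 3 treats the first three rows of the table and the optimal strategy under a policy limit. Section 4 treats the fourth row. Section 5 gives examples and Section 6 concludes. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2 Model Formulation

### 2.1 Insurance Model

Catastrophes arrive at the times $\tau_i$ of a Poisson process $N_2$ with rate $\rho$. Their marks $(L_i,V_i)$ are independent copies of $(L,V)$, which has law $F_2$ on $[0,\infty)\times(0,\infty)$ and finite second moments. Given the catastrophes, ordinary claims arrive according to a Poisson process $N_1$ with intensity $\lambda$. Their sizes $U_i>0$ are independent with law $F_1$, mean $\mu_1$ and second moment $\sigma_1^2<\infty$. The Brownian motion $W$ is independent of these objects. We work on the canonical path space, with the augmented natural filtration $(\mathcal F_t)_{t\le T}$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

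The constants $\lambda_0,\delta,\rho,\sigma_0,\theta$ are positive. As in the numerical section of [16], the safety loadings and the stock parameters satisfy
$$\kappa_r>\kappa\ge0,\qquad \iota_r\ge\iota\ge0,\qquad \gamma:=(\mu_0-r)/\sigma_0\ne0 .$$
Put $p=(1+\iota_r)\rho\,\mathbb EL$ and define $S=(S^0,S^1,S^2)$ by
$$S^0_t=(\mu_0-r)t+\sigma_0W_t,\qquad S^1_t=(1+\kappa_r)\mu_1\int_0^t\lambda_s\,ds-\sum_{i\le N_1(t)}U_i,\qquad S^2_t=pt-C_2(t).$$
The insurer chooses a stock holding $\pi$ and retention levels $u$ and $v$. These are real-valued, as in [16], so $v<0$ means buying more catastrophe cover than the insurer's own exposure. The surplus satisfies
$$dX_t=\big(rX_t-(\kappa_r-\kappa)\mu_1\lambda_t-(\iota_r-\iota)\rho\,\mathbb EL\big)dt+\pi_t\,dS^0_t+u_t\,dS^1_t+v_t\,dS^2_t .$$

We identify a strategy with the predictable $S$-integrable process $\varphi_t=e^{r(T-t)}(\pi_t,u_t,v_t)$. Inserting the formula for $\lambda$ gives
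$$X_T=x_*+(\varphi\cdot S)_T-B_T,\qquad B_t=\sum_{\tau_i\le t}a(\tau_i)V_i, \tag{2.1}$$
where $x_*$ is a constant and
$$a(t)=(\kappa_r-\kappa)\mu_1\int_t^Te^{r(T-s)-\delta(s-t)}ds .$$
Thus $B$ is the cost of the aftermath of the catastrophes. We write $A(t)=\int_t^Ta(s)\,ds$ and $B_{t,T}=B_T-B_t$. The latter is independent of $\mathcal F_t$.

The claims are called *proportional* if $L=kV$ a.s. for some $k>0$. We set $R=\operatorname{ess\,sup}V/L$, with $V/0=\infty$.

### 2.2 Monotone Mean-Variance Criterion

For $X\in L^2$, let $\mathcal U_\theta(X)=\mathbb EX-\frac\theta2\operatorname{Var}X$. The MMV criterion has the two representations [19, 4]
$$\mathcal V_\theta(X)=\min_{Z\in L^2_+,\ \mathbb EZ=1}\Big\{\mathbb E[ZX]+\frac{\mathbb EZ^2-1}{2\theta}\Big\}
=\max_{x\in\mathbb R}\Big\{x-\frac\theta2\,\mathbb E\big[((x-X)^+)^2\big]\Big\}-\frac1{2\theta}. \tag{2.2}$$
The maximizer is the *bliss level*. It solves $\theta\,\mathbb E(x-X)^+=1$. Dropping the constraint $Z\ge0$ gives $\mathcal U_\theta$. The two criteria agree on the domain of monotonicity $\{X\le\mathbb EX+1/\theta\}$.

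Let $\mathcal M$ be the set of densities $Z\in L^2_+$ of probability measures under which $S$ is a martingale. We identify these densities with their measures.

**Definition 2.1.** A strategy is *square-integrable*, written $\varphi\in\mathcal T$, if $\sup_t|(\varphi\cdot S)_t|\in L^2$. It is *admissible*, written $\varphi\in\mathcal A$, if $(\varphi\cdot S)_T\in L^2$ and $\varphi\cdot S$ is a supermartingale under every measure in $\mathcal M$. The two values are
$$w_{\rm MMV}=\sup_{\varphi\in\mathcal T}\mathcal V_\theta(X_T),\qquad w_{\rm MV}=\sup_{\varphi\in\mathcal T}\mathcal U_\theta(X_T).$$

We use two published results on stochastic integrals with respect to a vector local martingale.

* **Ansel–Stricker [1].** An integral that is bounded below by a martingale is a local martingale and a supermartingale.
* **Yor [23]; see also [9, Chapter 15].** The terminal values of those integrals that are uniformly integrable martingales form a closed subspace of $L^1$.

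By the first result, the gains of any $\varphi\in\mathcal T$ are a martingale under every measure in $\mathcal M$. Hence $\mathcal T\subset\mathcal A$.

### 2.3 The Dual Problem

We first introduce a family of test densities. Let $\mathcal G$ be the set of bounded Borel functions $g(l,z)\ge0$ that vanish for large $z$ and satisfy $\rho\,\mathbb E[Lg(L,V)]=p$. For all large $n$, it contains a positive multiple $g_n$ of $1_{\{z\le n\}}$. Define
$$Z^g_{t,T}=e^{-\gamma(W_T-W_t)-\gamma^2(T-t)/2}\;(1+\kappa_r)^{N_1(T)-N_1(t)}e^{-\kappa_r\int_t^T\lambda_sds}\;e^{\rho(T-t)(1-\mathbb Eg(L,V))}\prod_{t<\tau_i\le T}g(L_i,V_i), \tag{2.3}$$
and $Z^g=Z^g_{0,T}$.

Given the catastrophes, the factor due to ordinary claims has $q$-th moment $\exp\{((1+\kappa_r)^q-1-q\kappa_r)\int_t^T\lambda_sds\}$. Also, $\int_t^T\lambda_sds\le(T-t)(\lambda_t+\sum_{t<\tau_i\le T}V_i)$. Therefore, for $q\ge1$,
$$\mathbb E_t[(Z^g_{t,T})^q]\le e^{C_{g,q}(1+\lambda_t)(T-t)}. \tag{2.4}$$
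By Girsanov's theorem, $Z^g\in\mathcal M$ and
$$\mathbb E_t[Z^g_{t,T}B_{t,T}]=\beta(g)A(t),\qquad \beta(g):=\rho\,\mathbb E[Vg(L,V)].$$

If $R<\infty$, then $\sup_{\mathcal G}\beta=pR$, and otherwise $\sup_{\mathcal G}\beta=\infty$. To see this, concentrate $g$ where $V/L$ is close to $R$, or add mass on $\{L=0\}$ if that event has positive probability. If the claims are not proportional, then $\beta(g_n)<\sup_{\mathcal G}\beta$ for large $n$.

Let $Z\in\mathcal M$, and let $\Gamma\in\mathcal F_t$ be an event on which $\lambda_t$ is bounded. Then $1_{\Gamma^c}Z+1_\Gamma\,\mathbb E_t[Z]\,Z^g_{t,T}\in\mathcal M$. We call this *switching from $Z$ to $g$ on $\Gamma$*.

Let $K=\{(\varphi\cdot S)_T:\varphi\in\mathcal T\}$ and $\mathcal M^s=\{Z\in L^2:\mathbb EZ=1,\ Z\perp K\}$.

**Proposition 2.1.** *Let $\Phi(Z)=x_*-\mathbb E[ZB_T]+(\mathbb EZ^2-1)/(2\theta)$. Then*
$$w_{\rm MMV}=\sup_{\varphi\in\mathcal A}\mathcal V_\theta(X_T)=\min_{\mathcal M}\Phi,\qquad w_{\rm MV}=\min_{\mathcal M^s}\Phi,$$
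*and both minimizers are unique.*

*Proof.* Since $\sup_t|S_t|\in L^2$, bounded simple strategies belong to $\mathcal T$. Hence $\mathcal M=\mathcal M^s\cap L^2_+$. Both criteria are concave, and they are continuous on $L^2$ because $\mathcal U_\theta\le\mathcal V_\theta\le\mathbb E$. Fenchel duality over the subspace $K$ gives the two minima, and strict convexity gives uniqueness. Finally, (2.2) gives $\mathcal V_\theta(X_T)\le\Phi(Z)$ for all $\varphi\in\mathcal A$ and $Z\in\mathcal M$. ∎

The minimizer over $\mathcal M$ is the *worst-case measure* $Q^*$. We write $\mathbb E^*$ for its expectation and $Y$ for its density process. Put
$$y=Y/\theta,\qquad c=\mathbb E^*[y_T-B_T],\qquad \xi=c+B_T-y_T .$$
The first-order condition for the minimum is
$$\mathbb E[Z\xi]\le0=\mathbb E[Y_T\xi]\qquad\text{for all }Z\in\mathcal M. \tag{2.5}$$
On $\{Y_t>0\}$, define
$$M_t=\mathbb E^*[\xi|\mathcal F_t],\qquad D_t=c+B_t-M_t=\mathbb E^*[y_T-B_{t,T}|\mathcal F_t]. \tag{2.6}$$

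We also need the form of $Y$, which follows from Girsanov's theorem and martingale representation [15, Chapter III]. Under $Q^*$, the two jump measures have compensators $\lambda_{t-}h^*_t\,dF_1\,dt$ and $\rho g^*_t\,dF_2\,dt$, with predictable kernels $h^*,g^*\ge0$. For a.e. $t$ before the first zero of $Y$,
$$\int zh^*_t(z)\,dF_1=(1+\kappa_r)\mu_1,\qquad \rho\int l\,g^*_t(l,z)\,dF_2=p. \tag{2.7}$$
Let $\Lambda^1_t=\lambda_{t-}\int h_t^*\,dF_1$ and $\Lambda^2_t=\rho\int g_t^*\,dF_2$ be the total intensities. Before its first zero,
$$Y_t=\exp\Big\{-\gamma W_t-\frac{\gamma^2t}2+\int_0^t(\lambda_s+\rho-\Lambda^1_s-\Lambda^2_s)\,ds\Big\}\prod h^*\prod g^*. \tag{2.8}$$
The products run over the finitely many ordinary claims and catastrophes in $[0,t]$. Moreover, $Y$ jumps only at such events, so $Y_T=Y_{T-}$ a.s.

## 3 Worst-Case Measure and Optimal Strategies

We state the main results first and then give the lemmas on which they rest. The proofs are in Appendix A.

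**Theorem 3.1 (Worst-case measure).** *The equality $w_{\rm MMV}=w_{\rm MV}$ holds if and only if the claims are proportional. Moreover:*

1. *If the claims are proportional, then $Y_T>0$ a.s.*
2. *If they are not proportional and $R<\infty$, then $P(Y_t=0)>0$ for every $t\in(0,T]$. If also $L\ge\ell$ for a constant $\ell>0$, then $Y$ reaches zero only by a jump.*
3. *If $R=\infty$, then $Y_t>0$ a.s. for every $t<T$. If also $L\ge\ell$ for a constant $\ell>0$, then $Y_T>0$ a.s., so $Q^*\sim P$.*

In the last case the constraint $Z\ge0$ changes the value of the dual problem, although the minimizer is a.s. strictly positive. The next theorem describes what the insurer does there.

**Theorem 3.2 (Optimal strategy under a policy limit).** *Assume that $R=\infty$ and $L\ge\ell>0$. Put $m=x_*+c$.*

1. *There is an optimal strategy $\varphi^*\in\mathcal A$, and its surplus process $X^*$ is unique. It satisfies*
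$$X^*_T=m-Y_T/\theta<m=\mathbb EX_T^*+1/\theta\quad\text{a.s.}$$
2. *The gains $\varphi^*\cdot S$ are a martingale under $Q^*$ and a strict local martingale under every $Z^g$, $g\in\mathcal G$. For every $q>1$, $\sup_t(X^*_t)^+\notin L^q$. In particular, no square-integrable strategy is optimal.*
3. *If $\varphi^n\in\mathcal T$ and $\mathcal V_\theta(X^n_T)\to w_{\rm MMV}$, then $X^n_T\to X^*_T$ in probability. However, $\mathbb E|X^n_T|^q\to\infty$ for every $q>1$, and $\operatorname{Var}X^n_T\to\infty$.*
4. *Let $\widehat X_t=x_*+(\varphi^*\cdot S)_t-B_t$. For every $t\in(0,T)$, this random variable is unbounded above. If $\tau$ is the first catastrophe time after $t$, then*
$$\mathbb E^*\Big[\int_t^{\tau\wedge T}e^{r(T-s)}\,p\,(v^*_s)^-\,ds\,\Big|\,\mathcal F_t\Big]\ \ge\ e^{-p(T-t)/\ell}\,(\widehat X_t-m)^+ .$$

The variable $\widehat X_t$ is the terminal surplus that would result from taking $\varphi=0$ after $t$, if no further catastrophe occurred. The integral in part 4 is the premium paid for cover beyond the insurer's own exposure. Near the horizon, its $Q^*$-expectation is thus at least almost the whole excess over the bliss level.

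By part 1, $\mathcal U_\theta(X^*_T)=w_{\rm MMV}>w_{\rm MV}$. This is consistent with the definition of $w_{\rm MV}$, because $\varphi^*\notin\mathcal T$.

The proofs have three steps. The first examines states in which $Y_t$ is small. Let $\Omega_t$ be the event that no ordinary claim and no catastrophe occurs in $[0,t]$.

**Lemma 3.1.** *For $t\in(0,T)$, $g\in\mathcal G$ and $\epsilon>0$, there is an $\mathcal F_t$-measurable event $\Gamma\subset\Omega_t$ of positive probability on which $\mathbb E_t[Z^g_{t,T}y_T]<\epsilon$. On $\Gamma\cap\{Y_t>0\}$, we have $D_t<\epsilon-\beta(g)A(t)$.*

**Lemma 3.2.** *If $g\in\mathcal G$ and $\beta(g)<\sup_{\mathcal G}\beta$, then $\mathbb E[Z^g\xi]<0$.*

The second step controls the two ways in which $Y$ can reach zero: a jump, and an exploding intensity.

**Lemma 3.3.** *If $R=\infty$, then $Y_t>0$ a.s. for every $t<T$.*

**Lemma 3.4.** *For a.e. $t$ before the first zero of $Y$, we have $\Lambda^1_t\le(1+\kappa_r)\lambda_t$.*

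The third step recovers a strategy from the dual solution.

**Lemma 3.5.** *Let $t'\le T$ and suppose that $Y_{t'}>0$ a.s. Then $M=\varphi\cdot S$ on $[0,t']$ for some strategy $\varphi$. Each $\varphi^j\cdot S^j$ is a $Q^*$-local martingale, and $\int_0^{t'}p|\varphi^2_s|\,ds<\infty$ a.s.*

## 4 The Problem with Uninsured Catastrophes

We now let some catastrophes raise the intensity without producing a catastrophe claim. Assume that $P(L=0)>0$ and that, for some $\varepsilon\in(0,1]$,
$$\mathbb E[V^{2+\varepsilon}]+\mathbb E\big[V^2(V/L)^\varepsilon;\,L>0\big]<\infty. \tag{4.1}$$
If the positive values of $L$ are bounded away from zero, this is only a moment condition on $V$. Put
$$c_*=\tfrac12\,\rho\,(\kappa_r-\kappa)\,\mu_1\,\mathbb E[V;\,L=0].$$
Fix $c_0\in(0,c_*)$ and define
$$\Gamma_t=\{\lambda_t\le\lambda_0,\ 0<y_t\le c_0(T-t)^2\}.$$

**Theorem 4.1 (Continuous decay to zero).** *Under these assumptions, $Y>0$ on $[0,T)$ a.s., but $P(Y_T=0)>0$. On $\{Y_T=0\}$, we have $Y_t\to0$ as $t\uparrow T$, and*
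$$\int_0^T\!\!\int\big(1-\sqrt{g^*_t}\big)^2\rho\,dF_2\,dt=\infty .$$
*Furthermore, there is a constant $C$ such that, for all $t$ close enough to $T$,*
$$P(Y_T=0\,|\,\mathcal F_t)\ge1-C(T-t)^{\varepsilon/12}\quad\text{on }\Gamma_t. \tag{4.2}$$

In the notation of [16], $g^*=1+q^*$, and the divergent integral is the one in [16, Example 2.1]. That behaviour therefore occurs at the optimum. The theorem follows by iterating the next estimate. Both proofs are in Appendix B.

**Proposition 4.1.** *Let $s=T-t$ and $t'=T-s^{1+\varepsilon/12}$. There is a constant $C$ such that, for all small $s$,*
$$P(\Gamma_{t'}\,|\,\mathcal F_t)\ge1-Cs^{\varepsilon/12}\quad\text{on }\Gamma_t .$$

## 5 Examples

**Example 5.1 (Layers).** Let $V$ be Pareto on $[v_0,\infty)$, with $v_0>0$ and tail index above two. Let $L=\min\{(kV-d_0)^+,\bar L\}$, with deductible $d_0\ge0$ and limit $\bar L\in(0,\infty]$.

* If $d_0=0$ and $\bar L=\infty$, we recover the model of [16].
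* If $0<d_0<kv_0$ and $\bar L=\infty$, the density jumps to zero with positive probability.
* If $d_0<kv_0$ and $\bar L<\infty$, Theorem 3.2 applies, however large the limit is.
* If $d_0>kv_0$, Theorem 4.1 applies. Condition (4.1) holds for small $\varepsilon$, because $V$ has a bounded density.

**Example 5.2 (Instability of the proportional model).** Let $V$ be exponential, as in the numerical section of [16]. The claims
$$kV+\epsilon,\qquad \min\{kV+\epsilon,\,1/\epsilon\},\qquad (kV-\epsilon)^+$$
all converge to $kV$ in $L^2$ as $\epsilon\downarrow0$. For every $\epsilon>0$, they fall under Theorem 3.1(2), Theorem 3.2 and Theorem 4.1, respectively.

**Example 5.3 (Constant claims).** A binary cover, $L\equiv1$, falls under Theorem 3.2 whenever $V$ is unbounded. The choice $L\equiv0$ is the classical shot-noise model [8] without catastrophe business. It falls under Theorem 4.1 whenever $V$ has a moment of order above two.

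## 6 Conclusion

Proportionality between claims and impacts is exactly the condition under which the MMV and MV values agree in this model. Without it, the worst-case density jumps to zero, decays to zero, or remains positive, according to the form of the contract. In the last case, a strict gap between the two values coexists with an equivalent worst-case measure and with no free cash flow at the horizon.

Two questions remain open. First, when $R=\infty$ and neither $L\ge\ell>0$ nor the assumptions of Section 4 hold, we prove the strict gap and positivity on $[0,T)$, but do not decide whether $Y_T>0$. An example is $L=\min\{kV,\bar L\}$ with exponential $V$. Second, we do not decide whether square-integrable optimal strategies exist in the cases of Theorem 3.1(2) and Theorem 4.1.

## Appendix A Proofs of Statements in Section 3

### A.1 Proof of Lemma 3.1

We work on $\Omega_t\cap\{Y_t>0\}$, where $\lambda_t\le\lambda_0$. Switch from $Y_T$ to $g$ on an arbitrary $\mathcal F_t$-measurable subset of this event. Then (2.5) gives $\mathbb E_t[Z^g_{t,T}\xi]\le M_t$, that is,
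$$D_t\le\mathbb E_t[Z^g_{t,T}y_T]-\beta(g)A(t). \tag{A.1}$$

Let $n_t=(\mathbb E_ty_T^2)^{1/2}$. By (2.4) and the Cauchy–Schwarz inequality, $\mathbb E_t[Z^g_{t,T}y_T]\le Cn_t$. Hence $D_t\le Cn_t$. For any $b>0$, (2.6) now gives
$$n_t^2=y_tD_t+\mathbb E_t[y_TB_{t,T}]\le Cy_tn_t+by_t+n_t\|(B_T-b)^+\|_2 .$$
It follows that
$$n_t\le Cy_t+\sqrt{by_t}+\|(B_T-b)^+\|_2 .$$
Where $Y_t=0$, we have $n_t=0$. Choose $b$ large and then $\epsilon'>0$ small, so that $Cn_t<\epsilon$ on $\Gamma=\Omega_t\cap\{y_t\le\epsilon'\}$. With (A.1), this proves both inequalities.

By (2.8), $Y_t\le e^{(\lambda_0+\rho)T-\gamma W_t}$ on $\Omega_t$. Since $\gamma\ne0$ and $W$ is independent of $\Omega_t$,
$$P(\Omega_t\cap\{y_t\le\epsilon'\})>0\qquad\text{for every }\epsilon'>0. \tag{A.2}$$
Thus $P(\Gamma)>0$. ∎

### A.2 Proof of Lemma 3.2

Fix $t\in(0,T)$ and choose $g'\in\mathcal G$ with $\epsilon:=(\beta(g')-\beta(g))A(t)>0$. Let $\Gamma$ be the event that Lemma 3.1 provides for $g'$ and $\epsilon$. Let $Z$ be obtained by switching from $Z^g$ to $g'$ on $\Gamma$. Since $Z^g_t:=\mathbb E_tZ^g$ is positive on $\Omega_t$,
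$$\mathbb E[(Z-Z^g)\xi]=\mathbb E\Big[1_\Gamma Z^g_t\big(\epsilon-\mathbb E_t[Z^{g'}_{t,T}y_T]+\mathbb E_t[Z^g_{t,T}y_T]\big)\Big]>0 .$$
By (2.5), $\mathbb E[Z^g\xi]<\mathbb E[Z\xi]\le0$. ∎

### A.3 Proof of Lemma 3.3

Suppose that $P(Y_t=0)>0$. For large $n$, the event
$$\Gamma=\{Y_t=0,\ \lambda_t\le n,\ V_i\le n\text{ whenever }\tau_i\le t\}$$
has positive probability. On it, $Z^{g_n}_t>0$ and $y_T=0$. Switch from $Z^{g_n}$ to any $g\in\mathcal G$ on $\Gamma$. Then (2.5) gives
$$0\ge\mathbb E[1_{\Gamma^c}Z^{g_n}\xi]+\mathbb E\big[1_\Gamma Z^{g_n}_t\big(c+B_t+\beta(g)A(t)\big)\big].$$
This is impossible, because $A(t)>0$ and $\beta$ is unbounded on $\mathcal G$. ∎

### A.4 Proof of Lemma 3.4

We randomize the ordinary claims in a way that preserves $P$ and does not increase $\Phi$.

Put $\bar h_t=\int h^*_t\,dF_1$, taking $h^*=1$ after the first zero of $Y$. This process is finite $Q^*\otimes dt$-a.e. On the predictable set $\Sigma=\{1+\kappa_r<\bar h<\infty\}$, define
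$$\chi=\kappa_r/(\bar h-1)\in(0,1).$$

Extend the probability space by independent uniform variables, independent samples from $F_1$, and an independent Poisson random measure. Reveal the $i$-th uniform variable and the $i$-th sample at the $i$-th ordinary claim, and reveal the Poisson measure as time passes. Call the extended measure $\bar P$, and put $\bar Q=Y_T\cdot\bar P$. In the extended filtration, the density process of $\bar Q$ is still $Y$.

Construct a new marked claim process $N_1'$ as follows.

* Outside $\Sigma$, keep every claim unchanged.
* On $\Sigma$, keep each claim with probability $\chi_t$, and replace its size by the fresh sample from $F_1$.
* On $\Sigma$, also add claims at rate $(1-\chi_t)\lambda_{t-}$ with size law $F_1$, by thinning the auxiliary Poisson measure.

Under $\bar P$, the process $N_1'$ has compensator $\lambda_{t-}\,dF_1\,dt$ and no jumps in common with $N_2$. The characteristics of $W$ and $N_2$ are unchanged. These characteristics determine the law, so the path $\omega'=(W,N_1',N_2)$, with its marks, has law $P$.

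Under $\bar Q$, the kernel of $N_1'$ is $h^*$ outside $\Sigma$. On $\Sigma$, it is the constant
$$\chi\bar h+1-\chi=1+\kappa_r .$$
In both cases the first condition in (2.7) holds. Thus $S(\omega')$ is a $\bar Q$-local martingale. Its supremum lies in $L^2(\bar P)$, so it is a martingale, also in the filtration of $\omega'$.

The law $Q'$ of $\omega'$ under $\bar Q$ has $P$-density $Z'$, where $Z'(\omega')=\bar{\mathbb E}[Y_T|\omega']$. Hence $Z'\in\mathcal M$ and $\|Z'\|_2\le\|Y_T\|_2$. The catastrophes were not changed, so $\mathbb E[Z'B_T]=\mathbb E[Y_TB_T]$. By uniqueness of the minimizer, $Q'=Q^*$.

By construction, $N_1'(t)-(1+\kappa_r)\int_0^t\lambda_s\,ds$ is a $\bar Q$-supermartingale adapted to the filtration of $\omega'$. Therefore $N_1(t)-(1+\kappa_r)\int_0^t\lambda_s\,ds$ is a $Q^*$-supermartingale. This gives the bound $Q^*\otimes dt$-a.e., and hence $P\otimes dt$-a.e. on $\{Y_->0\}$. ∎

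### A.5 Proof of Lemma 3.5

Suppose that $M_{t'}$ is not in the $L^1(Q^*)$-closure of $\{(\varphi\cdot S)_{t'}:\varphi\in\mathcal T\}$. By the Hahn–Banach theorem, there is an $\mathcal F_{t'}$-measurable $f$, with $|f|\le\frac12$, that annihilates this space under $Q^*$ and satisfies $\mathbb E^*[fM_{t'}]>0$.

Then $Y_T(1+f)\perp K$, so a positive multiple of $Y_T(1+f)$ lies in $\mathcal M$. But $\mathbb E[Y_T(1+f)\xi]>0$, which contradicts (2.5). Yor's theorem therefore gives $M=\varphi\cdot S$ on $[0,t']$ under $Q^*$. This also holds under $P$, since the two measures are equivalent on $\mathcal F_{t'}$.

For $i\ne j$ we have $[S^i,S^j]=0$, so $[M]=\sum_j\int|\varphi^j|^2\,d[S^j]$. Each $\varphi^j\cdot S^j$ is thus a $Q^*$-local martingale. Finally, $C_2$ has finitely many jumps. Hence $\varphi^2$ is integrable with respect to $S^2_t+C_2(t)=pt$, which is the last assertion. ∎

### A.6 Proof of Theorem 3.1

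*Proportional claims.* We use the following computation from [16, Theorem 3.2 and Appendix A.5]. There are continuous functions $\eta\ge0$, $\phi\ge0$ and $\zeta$, with $\eta(T)=\zeta(T)=0$, that have two properties.

* The kernels $1+\kappa_r\mu_1z/\sigma_1^2$ and $e^{-\eta(t)z}(1+\phi(t)z)$ define through (2.8) a strictly positive martingale density $\widehat Y$ for $S$.
* The process $G=\widehat Ye^{\eta\lambda+\zeta}$ satisfies
$$dG_t=-G_{t-}\Big(\frac\gamma{\sigma_0}\,dS^0_t+\frac{\kappa_r\mu_1}{\sigma_1^2}\,dS^1_t+\frac{\phi(t)}k\,dS^2_t\Big).$$

By Itô's formula, the drift of $G^2$ is at most $G^2(C-\lambda\kappa_r^2\mu_1^2/\sigma_1^2)$. Localization and Gronwall's inequality give $\mathbb E\int_0^T(1+\lambda_t)G_t^2\,dt<\infty$. The martingale part of $G$ is therefore square-integrable. Since $G$ is positive and its drift is nonpositive, $\sup_tG_t\in L^2$. Thus $\widehat Y_T=G_T\in\mathbb R+K$.

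Also, $B_T=pA(0)/k-((a/k)\cdot S^2)_T\in\mathbb R+K$. Hence the gradient $\widehat Y_T/\theta-B_T$ of $\Phi$ is orthogonal to $Z-\widehat Y_T$ for every $Z\in\mathcal M^s$. So $\widehat Y_T$ minimizes $\Phi$ over $\mathcal M^s$, and it belongs to $\mathcal M$. The two values agree, and $Y_T=\widehat Y_T>0$.

*Strict inequality.* If the two values agree, then $Y_T$ minimizes $\Phi$ over the affine space $\mathcal M^s$. This forces $\mathbb E[Z\xi]=0$ for all $Z\in\mathcal M^s$. For nonproportional claims, Lemma 3.2 with $g=g_n$ shows that this fails.

*Part 3 and the last assertion of part 2.* Suppose that $L\ge\ell>0$. By (2.7), $\Lambda^2\le p/\ell$. By Lemma 3.4, $\Lambda^1$ is bounded along each path. The products in (2.8) have finitely many factors, all positive before the first zero of $Y$. Hence $Y$ has a positive left limit at its first zero, and it can reach zero only by a jump. When $R=\infty$, Lemma 3.3 excludes a zero before $T$. There is a.s. no jump at $T$, so $Y_T>0$.

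*First assertion of part 2.* Here $L>0$ a.s. and $p>0$. Since zero is absorbing for $Y$, it is enough to consider $t'\in(0,T)$. Suppose that $Y_{t'}>0$ a.s., and take $\varphi$ from Lemma 3.5. On $[0,t']$, put
$$\widetilde D=D+pRA,\qquad \psi=\varphi^2+Ra .$$
Since $V\le RL$, (2.7) gives $\mathbb E^*[B_{t,T}|\mathcal F_t]\le pRA(t)$. Thus $\widetilde D\ge0$, by (2.6). Between catastrophes,
$$d\widetilde D=-\varphi^0\,dS^0-\varphi^1\,dS^1-p\,\psi\,dt. \tag{A.3}$$
At a catastrophe, $\widetilde D$ jumps by $\psi L-a\,(RL-V)$.

The claims are not proportional, so there is $b>0$ with $P(L\le1/b,\ RL-V\ge b)>0$. Put $d_1=\frac b2\min_{[0,t']}a>0$. No jump makes $\widetilde D$ negative. By the compensation formula, $P\otimes dt$-a.e.,
$$\widetilde D_{t-}+\psi_t\,l-a(t)(Rl-z)\ge0\qquad\text{for }F_2\text{-a.e. }(l,z).$$
Consequently,
$$\psi\ge bd_1\quad\text{a.e. on }\{\widetilde D_-\le d_1\}. \tag{A.4}$$

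Let $t=t'/2$ and $\epsilon_0=\min\{d_1,\ pbd_1(t'-t)\}$. Apply Lemma 3.1 with $\beta(g)$ close to $pR$ and $\epsilon$ small. This gives $\Gamma\in\mathcal F_t$, of positive probability, on which $\widetilde D_t<\epsilon_0$.

Let $Q^\circ$ have density $1_\Gamma Z^0_{t,T}/P(\Gamma)$, where $Z^0_{t,T}$ is (2.3) with $g\equiv0$. Under $Q^\circ$, no catastrophe occurs after $t$, and the increments of $S^0$ and $S^1$ after $t$ are martingales. Let $\sigma=\inf\{s\ge t:\widetilde D_s>d_1\}\wedge t'$.

By (A.3) and (A.4), the process
$$\widetilde D_{s\wedge\sigma}+p\int_t^{s\wedge\sigma}\psi_{s'}\,ds',\qquad s\ge t,$$
is nonnegative and equals $\widetilde D_t$ plus an integral with respect to $(S^0,S^1)$. It is therefore a $Q^\circ$-supermartingale, and it starts below $\epsilon_0$. Its terminal value is at least $d_1$ if $\sigma<t'$, and at least $pbd_1(t'-t)$ otherwise. Both bounds are at least $\epsilon_0$, which is a contradiction. ∎

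### A.7 Proof of Theorem 3.2

*Part 1.* By Theorem 3.1, $Q^*\sim P$. Lemma 3.5 gives $\varphi^*$ with $\varphi^*\cdot S=M$ on $[0,T]$. By (2.1),
$$X^*_T=x_*+\xi-B_T=m-y_T .$$

To check admissibility, let $Q\in\mathcal M$ have density process $Z$. For an $\mathcal F_t$-measurable $\Gamma\subset\{Y_t\le nZ_t\}$, the density $1_{\Gamma^c}Y_T+1_\Gamma Y_tZ_T/Z_t$ belongs to $\mathcal M$. Applying (2.5) and letting $n\to\infty$ gives $M_t\ge\mathbb E^Q[\xi|\mathcal F_t]$, $Q$-a.s. By the Ansel–Stricker theorem, $M$ is a $Q$-local martingale and a $Q$-supermartingale. Since $\xi\in L^2$, we have $\varphi^*\in\mathcal A$.

For any $\varphi\in\mathcal A$, let $m_\varphi$ be the bliss level of $X_T$, and put $\Delta=m_\varphi-X_T$. Subtracting the second formula in (2.2) from $w_{\rm MMV}=\Phi(Y_T)$ gives
$$w_{\rm MMV}-\mathcal V_\theta(X_T)=-\mathbb E^*[(\varphi\cdot S)_T]+\frac\theta2\,\mathbb E[(y_T-\Delta^+)^2]+\mathbb E^*[\Delta^-]. \tag{A.5}$$
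All three terms are nonnegative. For $\varphi^*$, the bliss level is $m$ and all three vanish, so $\varphi^*$ is optimal.

Conversely, let $\varphi$ be optimal. Then $\Delta=y_T$ and $\mathbb E^*[(\varphi\cdot S)_T]=0$, which imply $(\varphi\cdot S)_T=\xi$. A supermartingale with constant mean is a martingale, so $\varphi\cdot S=M$. This determines the surplus process.

*Part 2.* Since $\sup_{\mathcal G}\beta=\infty$, Lemma 3.2 gives $\mathbb E[Z^gM_T]<0=M_0$ for every $g\in\mathcal G$. So $M$ is a strict local martingale under $Z^g$.

Suppose that $\sup_t(X_t^*)^+\in L^q$, where we may assume $q\in(1,2]$. As $\int_0^T\lambda_s\,ds\in L^2$, we also have $\sup_tM_t^+\in L^q$. By (2.4) and Hölder's inequality, this supremum is integrable under $Z^g$. Fatou's lemma then gives $\mathbb E[Z^gM_T]\ge0$, a contradiction. By uniqueness, no strategy in $\mathcal T$ is optimal.

*Part 3.* By (A.5), $\Delta_n^+\to y_T$ in $L^2(P)$ and $\Delta_n^-\to0$ in $L^1(Q^*)$. Thus $\Delta_n\to y_T$ in $L^1(Q^*)$. Since $\mathbb E^*X^n_T=x_*-\mathbb E^*B_T$, the bliss levels converge to $m$. Hence $X^n_T\to X^*_T$ in $L^1(Q^*)$, and so in probability.

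Suppose that a subsequence is bounded in $L^q$ for some $q>1$. By (2.4), the variables $Z^g(\varphi^n\cdot S)_T$ are then uniformly integrable along it. They have mean zero and converge in probability to $Z^g\xi$. This contradicts Lemma 3.2. Finally, a tight sequence with bounded variances is bounded in $L^2$, so the variances also tend to infinity.

*Part 4.* We have $\widehat X_t=m-D_t$. Letting $\beta(g)\to\infty$ in Lemma 3.1 shows that $\widehat X_t$ is unbounded above.

For $s\ge t$, put $H_s=1_{\{s<\tau\}}\exp(\int_t^s\Lambda^2_{s'}\,ds')$. This is a $Q^*$-martingale bounded by $e^{p(T-t)/\ell}$. Before $\tau$,
$$dD=-\varphi^{*,0}\,dS^0-\varphi^{*,1}\,dS^1-p\,\varphi^{*,2}\,ds .$$
Since $H$ has zero covariation with $S^0$ and $S^1$, integration by parts shows that $HD+p\int_t^\cdot H\varphi^{*,2}\,ds$ is a $Q^*$-local martingale.

The process $D=c+B-M$ is of class (D) under $Q^*$. Localizing, bounding $\varphi^{*,2}$ below by $-(\varphi^{*,2})^-$ and passing to the limit, we obtain
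$$D_t\ge\mathbb E^*[H_TD_T|\mathcal F_t]-e^{p(T-t)/\ell}\,\mathbb E^*\Big[\int_t^{\tau\wedge T}p\,(\varphi^{*,2}_s)^-\,ds\,\Big|\,\mathcal F_t\Big].$$
The inequality follows from $D_T=y_T>0$ and $\varphi^{*,2}_s=e^{r(T-s)}v^*_s$. ∎

## Appendix B Proofs of Statements in Section 4

### B.1 Proof of Proposition 4.1

We work on $\Gamma_t$, with $s=T-t\le1$ small. The constants $C$ are deterministic and do not depend on $s$. We shall approximate $y_T$ by an explicit variable that vanishes unless an uninsured catastrophe occurs.

**1) Splitting the liability.** Call a catastrophe in $(t,T]$ *of type 0* if $L_i=0$ and $V_i\le s^{-1/2}$. Call the others in $(t,T]$ *of type 1*. Put
$$B^{(0)}=\sum_{\text{type }0}a(\tau_i)V_i,\qquad B^{(1)}=\sum_{\text{type }1}\big(a(\tau_i)V_i-\sqrt s\,L_i\big)^+ .$$
These variables are independent of each other and of $\mathcal F_t$, and
$$B_{t,T}\le B^{(0)}+B^{(1)}+\sqrt s\sum_{t<\tau_i\le T}L_i. \tag{B.1}$$

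On $[t,T]$ we have $a\le Cs$. A term of $B^{(1)}$ can therefore be nonzero only if $L_i=0$ and $V_i>s^{-1/2}$, or if $L_i>0$ and $V_i/L_i>s^{-1/2}/C$. The moment formulas for Poisson sums, Markov's inequality and (4.1) give
$$\mathbb EB^{(1)}\le Cs^2,\qquad \mathbb E[(B^{(1)})^2]\le Cs^{3+\varepsilon/2}. \tag{B.2}$$

Since $a(t)/(T-t)\to(\kappa_r-\kappa)\mu_1$, we have $\mathbb EB^{(0)}/s^2\to c_*$. Put $c_1=(c_*-c_0)/(2\rho)$. As $P(B^{(0)}>0)\le\rho s$, for small $s$,
$$\mathbb E(B^{(0)}-c_1s)^+\ge\mathbb EB^{(0)}-c_1\rho s^2\ge c_0s^2\ge y_t .$$
The function $x\mapsto\mathbb E(B^{(0)}-x)^+$ decreases continuously to zero. Hence there is an $\mathcal F_t$-measurable $d\ge c_1s$ such that
$$\Xi:=(B^{(0)}-d)^+\qquad\text{satisfies}\qquad\mathbb E_t\Xi=y_t .$$

**2) A competing density.** Fix $g_0\in\mathcal G$, not depending on $s$, and put
$$g=1_{\{l=0,\ z\le s^{-1/2}\}}+g_0\,1_{\{l>0\}}\in\mathcal G,\qquad Z=Z^g_{t,T}.$$
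Let $\mathcal H$ be generated by $\mathcal F_t$ and the catastrophes of type 0. Let $N$ be the number of all catastrophes in $(t,T]$.

Catastrophes of type 0 have $g=1$ and do not move $S^2$. Conditioning on them only adds a known function to $\lambda$. Hence $\mathbb E[Z|\mathcal H]=1$, and under the density $Z$ the increments of $S$ after $t$ remain a martingale conditionally on $\mathcal H$. The computation leading to (2.4) gives
$$\mathbb E[Z^2|\mathcal H]\le\exp\Big\{Cs+\kappa_r^2\,s\sum_{\text{type }0}V_i\Big\}\le1+\sqrt s\,e^{C(1+N)} .$$
Moreover, $\Xi^2\le Cs^2N\sum_{t<\tau_i\le T}V_i^2$ and $\mathbb E[N^2e^{CN}]=O(s)$. Therefore
$$\mathbb E_t[(\Xi Z)^2]\le\mathbb E_t\Xi^2+Cs^{7/2}.$$

Replacing $Y_T$ by $\theta\,\Xi Z$ on any $\mathcal F_t$-measurable subset of $\Gamma_t$ thus gives an element of $\mathcal M$, with the same conditional mean at time $t$. The optimality of $Y_T$ and the identity $\Xi B^{(0)}=d\,\Xi+\Xi^2$ yield
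$$\mathbb E_t\big[y_TB_{t,T}-\tfrac12y_T^2\big]\ge\mathbb E_t\big[\Xi ZB^{(0)}-\tfrac12(\Xi Z)^2\big]\ge d\,y_t+\tfrac12\mathbb E_t\Xi^2-Cs^{7/2}. \tag{B.3}$$

**3) A matching upper bound.** Since $S^2$ is a $Q^*$-martingale, $\mathbb E_t[y_T\sum_{t<\tau_i\le T}L_i]=psy_t$. Use (B.1) and $B^{(0)}\le d+\Xi$, and complete the square. This gives
$$\mathbb E_t\big[y_TB_{t,T}-\tfrac12y_T^2\big]\le d\,y_t+ps^{3/2}y_t+\tfrac12\mathbb E_t[(\Xi+B^{(1)})^2]-\tfrac12\mathbb E_t[(y_T-\Xi-B^{(1)})^2].$$
By independence, $\mathbb E_t[\Xi B^{(1)}]=y_t\,\mathbb EB^{(1)}\le Cs^4$. Comparing with (B.3), and using (B.2) and $y_t\le c_0s^2$, we obtain
$$\mathbb E_t[(y_T-\Xi)^2]\le Cs^{3+\varepsilon/2}. \tag{B.4}$$

**4) The mass left when no catastrophe occurs.** Put $s'=T-t'=s^{1+\varepsilon/12}$. Let $J$ be the event that a catastrophe occurs in $(t,t']$. It is independent of $\mathcal F_t$, and $P(J)\le\rho s$. On $J^c$,
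$$\Xi\le(B_{t',T}-d)^+\le B_{t',T}^2/(4d),$$
and $\mathbb EB_{t',T}^2\le Cs'^3$.

Since $\mathbb E_ty_T=\mathbb E_t\Xi$, the Cauchy–Schwarz inequality and (B.4) give
$$\mathbb E_t[y_{t'}1_{J^c}]=\mathbb E_t[\Xi1_{J^c}]+\mathbb E_t[(\Xi-y_T)1_J]\le C\frac{s'^3}s+Cs^{2+\varepsilon/4}=2C\,s'^2s^{\varepsilon/12}.$$
On $J^c$ we have $\lambda_{t'}\le\lambda_0$, and $y_{t'}>0$ by Lemma 3.3. Markov's inequality therefore gives
$$P(\Gamma_{t'}^c\,|\,\mathcal F_t)\le\rho s+(2C/c_0)\,s^{\varepsilon/12}.$$
This proves the proposition. ∎

### B.2 Proof of Theorem 4.1

Since $R=\infty$, positivity on $[0,T)$ follows from Lemma 3.3.

Put $s_0=T-t$, $s_{j+1}=s_j^{1+\varepsilon/12}$ and $t_j=T-s_j$. For small $s_0$, we have $\sum_js_j^{\varepsilon/12}\le2s_0^{\varepsilon/12}$. Proposition 4.1 then gives
$$P\Big(\bigcap_j\Gamma_{t_j}\,\Big|\,\mathcal F_t\Big)\ge1-2Cs_0^{\varepsilon/12}\quad\text{on }\Gamma_t .$$
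On this intersection, $Y_T=Y_{T-}=\lim_jY_{t_j}=0$. This proves (4.2). By (A.2) and Lemma 3.3, $P(\Gamma_t)>0$. Taking $t$ close to $T$ gives $P(Y_T=0)>0$.

Finally, (2.8) holds on $[0,T)$ with finitely many positive factors, and $\int_0^T\Lambda^1_t\,dt<\infty$ by Lemma 3.4. Hence $Y_{T-}=0$ forces $\int_0^T\Lambda^2_t\,dt=\infty$. Since $(1-\sqrt x)^2\ge x/2-1$ for $x\ge0$, the integral in the theorem diverges. ∎
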